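# A SHORT CONVERGENCE PROOF FOR THE HAGER–ZHANG CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the global convergence theorem of Hager and Zhang. If $f$ is continuously differentiable, the initial level set is bounded, and the steps satisfy the standard Wolfe conditions, then their truncated conjugate gradient method either reaches a stationary point or satisfies $\liminf_{k\to\infty}\|\mathbf g_k\|=0$. The Lipschitz condition on the gradient in the original theorem is not needed. The proof measures the search direction by an exponentially weighted length. If the gradients stayed away from zero, each iteration would reduce this length by at least one half, up to a bounded additive term. This one-step inequality replaces the Zoutendijk condition, the estimate for the change in the normalized directions, and the analysis of blocks of iterations.

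**Key words.** conjugate gradient method, global convergence, Wolfe conditions, Lyapunov function, CG_DESCENT

**AMS subject classifications.** 90C26, 90C30, 65K05

## 1. Introduction

We study the conjugate gradient method of Hager and Zhang [5] for the problem

$$\min\{f(\mathbf x):\mathbf x\in\mathbb R^n\},$$

in which $f$ has a continuous gradient. Let $\mathbf g_k$ be the gradient at the iterate $\mathbf x_k$, written as a column vector. Put $\mathbf s_k=\mathbf x_{k+1}-\mathbf x_k$ and $\mathbf y_k=\mathbf g_{k+1}-\mathbf g_k$, and let $\|\cdot\|$ be the Euclidean norm. The method starts with $\mathbf d_0=-\mathbf g_0$ and, as long as $\mathbf g_k\ne\mathbf 0$, sets

$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k,\qquad \mathbf d_{k+1}=-\mathbf g_{k+1}+\bar\beta_k\mathbf d_k, \tag{1.1}$$

where

$$\beta_k=\frac{\mathbf y_k^{\mathsf T}\mathbf g_{k+1}-2t_k\|\mathbf y_k\|^2}{\mathbf d_k^{\mathsf T}\mathbf y_k},\qquad t_k=\frac{\mathbf d_k^{\mathsf T}\mathbf g_{k+1}}{\mathbf d_k^{\mathsf T}\mathbf y_k}, \tag{1.2}$$

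$$\bar\beta_k=\max\{\beta_k,\eta_k\},\qquad \eta_k=\frac{-1}{\|\mathbf d_k\|\min\{\eta,\|\mathbf g_k\|\}}, \tag{1.3}$$

and $\eta>0$ is fixed. The stepsize $\alpha_k>0$ is required to satisfy the Wolfe conditions [9] with parameters $0<\delta\le\sigma<1$:

$$f(\mathbf x_{k+1})-f(\mathbf x_k)\le\delta\alpha_k\mathbf g_k^{\mathsf T}\mathbf d_k, \tag{1.4}$$

$$\mathbf g_{k+1}^{\mathsf T}\mathbf d_k\ge\sigma\mathbf g_k^{\mathsf T}\mathbf d_k. \tag{1.5}$$

The main convergence result for this method, [5, Thm. 3.2], assumes that the level set

$$\mathcal L=\{\mathbf x\in\mathbb R^n:f(\mathbf x)\le f(\mathbf x_0)\}$$

is bounded and that $\nabla f$ is Lipschitz continuous on $\mathcal L$. It concludes that some $\mathbf g_k$ vanishes or $\liminf_{k\to\infty}\|\mathbf g_k\|=0$.

The proof in [5] adapts the analysis by Gilbert and Nocedal [4] of PRP+, the Polak–Ribière–Polyak method with its parameter truncated at zero. (Without truncation, that method can fail even with an exact line search, as Powell [8] showed.) One supposes that the gradients stay away from zero and proceeds in four stages. First, the Zoutendijk condition [10] gives $\sum\|\mathbf d_k\|^{-2}<\infty$. Second, the changes in $\mathbf d_k/\|\mathbf d_k\|$ are shown to be square summable. Third, this is used to bound the distance traveled during a block of consecutive iterations. Fourth, the recurrence for $\|\mathbf d_k\|^2$ is expanded into a sum of products, which are estimated block by block.

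The proofs of the theorem known to us all follow this plan. The Gilbert–Nocedal analysis also underlies related results of Dai et al. [2] and Dai and Kou [3], and it remains in use in recent work such as [7]. For gradients that are not Lipschitz continuous, Li, Ni, and Zhang [6] obtain convergence of a differently modified conjugate gradient method.

We replace the four stages by one inequality between consecutive iterations. As a by-product, the theorem is obtained for the unchanged scheme (1.1)–(1.3) with no Lipschitz assumption.

No outside result on conjugate gradient methods is used in the argument. We therefore begin with the descent property [5, Thm. 1.1]. The proof is that of Hager and Zhang, written as the completion of a square.

**THEOREM 1.1.** *Suppose that $\mathbf d_k^{\mathsf T}\mathbf y_k\ne0$ and $\mathbf d_{k+1}=-\mathbf g_{k+1}+\theta\beta_k\mathbf d_k$ with $0\le\theta\le1$. Then $\mathbf g_{k+1}^{\mathsf T}\mathbf d_{k+1}\le-\frac78\|\mathbf g_{k+1}\|^2$.*

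*Proof.* By (1.2),

$$\beta_k\mathbf g_{k+1}^{\mathsf T}\mathbf d_k=t_k\mathbf y_k^{\mathsf T}\mathbf g_{k+1}-2t_k^2\|\mathbf y_k\|^2=\tfrac18\|\mathbf g_{k+1}\|^2-\tfrac18\|\mathbf g_{k+1}-4t_k\mathbf y_k\|^2.$$

Hence $\theta\beta_k\mathbf g_{k+1}^{\mathsf T}\mathbf d_k\le\frac18\|\mathbf g_{k+1}\|^2$, which is the claim. ∎

Because $\eta_k<0$, we have $\bar\beta_k=\theta\beta_k$ for some $\theta\in[0,1]$. It follows by induction that, while the gradients are nonzero, the formulas (1.2)–(1.3) are well defined and

$$\mathbf g_k^{\mathsf T}\mathbf d_k\le-\tfrac78\|\mathbf g_k\|^2,\qquad \mathbf d_k^{\mathsf T}\mathbf y_k\ge(1-\sigma)|\mathbf g_k^{\mathsf T}\mathbf d_k|>0. \tag{1.6}$$

Indeed, the first relation holds for $k=0$. It implies the second by (1.5), and the second implies the first at index $k+1$ by Theorem 1.1.

Section 2 introduces the weighted length and uses it to bound the directions in a general recurrence. Section 3 deduces the convergence theorem.

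## 2. A bound for the search directions

The multiplier of $\mathbf d_k$ in (1.1) will turn out to be large only when the step is long. A step along the unit vector $\mathbf u$ increases $\mathbf x^{\mathsf T}\mathbf u$ by exactly the length of the step. We can therefore offset a large multiplier with the weight $e^{-K\mathbf x^{\mathsf T}\mathbf u}$, which stays between two positive constants on a bounded set.

The hypothesis on $b_k$ in the next lemma is a form of Property $(*)$ of Gilbert and Nocedal [4]. Exponential weights are a familiar way to produce a contraction in the theory of differential equations [1], and $\mathbf x^{\mathsf T}\mathbf u$ is the usual escape function for straight rays in scattering theory. We are not aware of an earlier use of this weight for conjugate gradient methods.

**LEMMA 2.1.** *Let*

$$\mathbf x_{k+1}-\mathbf x_k=\mathbf s_k=\alpha_k\mathbf d_k,\qquad \mathbf d_{k+1}=b_k\mathbf d_k+\mathbf r_k,\qquad k\ge0,$$

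*where $\alpha_k\ge0$, $b_k\ge0$, and the sequences $\mathbf x_k$, $b_k$, and $\mathbf r_k$ are bounded. If there is a $\lambda>0$ such that $b_k\le\frac12$ whenever $\|\mathbf s_k\|\le\lambda$, then the sequence $\mathbf d_k$ is bounded.*

*Proof.* Choose $R$ and $K>0$ such that $\|\mathbf x_k\|\le R$ and $2b_k\le e^{K\lambda}$ for all $k$. Whether $\|\mathbf s_k\|\le\lambda$ or $\|\mathbf s_k\|>\lambda$, we have

$$b_ke^{-K\|\mathbf s_k\|}\le\tfrac12. \tag{2.1}$$

Define the weighted length

$$W(\mathbf x,\mathbf d)=\|\mathbf d\|\,e^{-K\mathbf x^{\mathsf T}\mathbf u},\qquad \mathbf u=\mathbf d/\|\mathbf d\|,$$

with $W(\mathbf x,\mathbf 0)=0$. For $\|\mathbf x\|\le R$, the function $W(\mathbf x,\cdot)$ is continuous on $\mathbb R^n$. Away from the origin its gradient is

$$e^{-K\mathbf x^{\mathsf T}\mathbf u}\left(\mathbf u-K(\mathbf I-\mathbf u\mathbf u^{\mathsf T})\mathbf x\right),$$

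whose norm is at most $M=e^{KR}(1+KR)$. Thus $W(\mathbf x,\cdot)$ has Lipschitz constant $M$, by the mean value theorem (a segment through the origin is split there). Since $b_k\ge0$ and $\mathbf s_k$ is a nonnegative multiple of $\mathbf d_k$, the definition of $W$ gives

$$W(\mathbf x_k+\mathbf s_k,\,b_k\mathbf d_k)=b_ke^{-K\|\mathbf s_k\|}\,W(\mathbf x_k,\mathbf d_k).$$

Adding $\mathbf r_k$ to the second argument and using (2.1), we obtain

$$W(\mathbf x_{k+1},\mathbf d_{k+1})\le\tfrac12W(\mathbf x_k,\mathbf d_k)+M\|\mathbf r_k\|. \tag{2.2}$$

By induction, $W(\mathbf x_k,\mathbf d_k)\le W(\mathbf x_0,\mathbf d_0)+2M\sup_j\|\mathbf r_j\|$ for all $k$. The lemma follows because $\|\mathbf d_k\|\le e^{KR}W(\mathbf x_k,\mathbf d_k)$. ∎

## 3. Convergence analysis for continuously differentiable functions

We now apply Lemma 2.1 to the method. The bound for $t_k$ in step I, and the idea in step II of grouping the negative part of $\bar\beta_k$ with the gradient term, come from [5, sect. 3]. Step III is the classical argument for a Wolfe line search (see [9]).

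**THEOREM 3.1.** *Let $f$ be continuously differentiable and let $\mathcal L$ be bounded. Suppose that the iterates are generated by (1.1)–(1.3) with stepsizes satisfying (1.4)–(1.5). Then $\mathbf g_k=\mathbf 0$ for some $k$, or*

$$\liminf_{k\to\infty}\|\mathbf g_k\|=0.$$

*Proof.* If the conclusion fails, then $\gamma=\inf_k\|\mathbf g_k\|$ is positive. By (1.4) and (1.6),

$$f(\mathbf x_k)-f(\mathbf x_{k+1})\ge\tfrac78\delta\gamma^2\alpha_k,\qquad \mathbf d_k^{\mathsf T}\mathbf y_k\ge c:=\tfrac78(1-\sigma)\gamma^2>0. \tag{3.1}$$

In particular, the iterates stay in the compact set $\mathcal L$. On this set $f$ is bounded, $\|\nabla f\|$ has an upper bound $\Gamma$, and $\nabla f$ is uniformly continuous. We reach a contradiction in three steps.

I. *The size of $\beta_k$.* We have $t_k=1+\mathbf g_k^{\mathsf T}\mathbf d_k/\mathbf d_k^{\mathsf T}\mathbf y_k$, and by (1.6) the quotient lies between $-1/(1-\sigma)$ and $0$. Hence $|t_k|\le1/(1-\sigma)$. Since $\|\mathbf y_k\|\le2\Gamma$, it follows from (1.2) and (3.1) that

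$$|\beta_k|\le C\|\mathbf y_k\|,\qquad C=\frac{\Gamma}{c}\left(1+\frac{4}{1-\sigma}\right). \tag{3.2}$$

II. *The size of $\mathbf d_k$.* Write $\mathbf d_{k+1}=b_k\mathbf d_k+\mathbf r_k$, where

$$b_k=\max\{\bar\beta_k,0\},\qquad \mathbf r_k=-\mathbf g_{k+1}+\min\{\bar\beta_k,0\}\,\mathbf d_k.$$

By (1.3) and (3.2),

$$\|\mathbf r_k\|\le\Gamma+\frac1{\min\{\eta,\gamma\}},\qquad 0\le b_k\le C\|\mathbf y_k\|\le2C\Gamma. \tag{3.3}$$

Uniform continuity provides a $\lambda>0$ such that $C\|\mathbf y_k\|\le\frac12$ whenever $\|\mathbf s_k\|\le\lambda$. By Lemma 2.1, the directions $\mathbf d_k$ are bounded.

III. *The contradiction.* Summing the first inequality in (3.1) shows that $\alpha_k\to0$. As the $\mathbf d_k$ are bounded, $\mathbf s_k=\alpha_k\mathbf d_k\to\mathbf 0$, and so $\mathbf y_k\to\mathbf 0$ by uniform continuity. Therefore $\mathbf d_k^{\mathsf T}\mathbf y_k\to0$, contrary to the second inequality in (3.1). ∎

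The update formula enters this proof only through (1.6) and (3.3). Consequently, the same argument gives the Gilbert–Nocedal theorem for PRP+ [4], again without a Lipschitz condition.

**COROLLARY 3.2.** *Theorem 3.1 remains valid when (1.2)–(1.3) are replaced by*

$$\bar\beta_k=\max\{\mathbf y_k^{\mathsf T}\mathbf g_{k+1}/\|\mathbf g_k\|^2,\,0\},$$

*provided that $\mathbf g_k^{\mathsf T}\mathbf d_k\le-\kappa\|\mathbf g_k\|^2$ for some $\kappa>0$ and all $k$.*

*Proof.* If $\gamma=\inf_k\|\mathbf g_k\|>0$, then (1.4)–(1.5) give (3.1) with $\kappa$ in place of $\frac78$. The bounds (3.3) hold with $b_k=\bar\beta_k$, $\mathbf r_k=-\mathbf g_{k+1}$, and $C=\Gamma/\gamma^2$. The argument following (3.3) applies unchanged. ∎

## 4. Conclusions

For a continuously differentiable function with a bounded initial level set, we have shown that the truncated Hager–Zhang method with standard Wolfe steps either stops at a stationary point or has a subsequence of gradients tending to zero. This contains [5, Thm. 3.2] for the full range of the parameters $\delta$, $\sigma$, and $\eta$. The new ingredient is the inequality (2.2). With it, the proof needs no lower bound on the stepsize, no Zoutendijk condition, no summability estimate for the normalized directions, and no grouping of iterations into blocks.

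## REFERENCES

[1] A. Bielecki, *Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires*, Bull. Acad. Polon. Sci. Cl. III, 4 (1956), pp. 261–264.

[2] Y. Dai, J. Han, G. Liu, D. Sun, H. Yin, and Y.-X. Yuan, *Convergence properties of nonlinear conjugate gradient methods*, SIAM J. Optim., 10 (1999), pp. 345–358.

[3] Y.-H. Dai and C.-X. Kou, *A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search*, SIAM J. Optim., 23 (2013), pp. 296–320.

[4] J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim., 2 (1992), pp. 21–42.

[5] W. W. Hager and H. Zhang, *A new conjugate gradient method with guaranteed descent and an efficient line search*, SIAM J. Optim., 16 (2005), pp. 170–192.

[6] B. Li, T. Ni, and Z. Zhang, *A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient*, preprint, arXiv:2204.07930, 2022.

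[7] T. Mondal, D. Ghosh, Z.-Y. Peng, and Y. Zhao, *PRP, HS and LS conjugate gradient methods for interval-valued multiobjective optimization problems*, preprint, arXiv:2604.24605, 2026.

[8] M. J. D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, in Numerical Analysis, Lecture Notes in Math. 1066, Springer, Berlin, 1984, pp. 122–141.

[9] P. Wolfe, *Convergence conditions for ascent methods*, SIAM Rev., 11 (1969), pp. 226–235.

[10] G. Zoutendijk, *Nonlinear programming, computational methods*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970, pp. 37–86.
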